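# Truncation errors add in quadrature in rank-adaptive Tucker training

Claude

*Autonomous unpublished manuscript*

## Abstract

Rank-adaptive training saves memory by compressing the weight tensor after every step, and the existing guarantees pay for each compression separately. With tolerance $\tau$ and learning rate $\lambda$, the distance to the full gradient flow is bounded by $O(\varepsilon+\lambda+\tau/\lambda)$, where $\varepsilon$ measures how far the gradient is from being tangent to the Tucker manifold. We ask whether the tolerance really has to shrink with the learning rate, and show that it does not. Under the same tangency assumption, and for ranks that are not maximal, the term $\tau/\lambda$ can be replaced by $\tau\sqrt{\min\{k,R\}}$, where $k$ is the number of steps and $R$ is the sum of the ranks. This rate is sharp, and the algorithm is unchanged. The proof combines a dimension-free normal form for almost tangent vector fields with a Pythagorean inequality for repeated Tucker truncations. The normal form also shows that the tangency assumption is more restrictive than it appears, since it rules out any significant growth of the rank.

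## 1 Introduction

Storing a layer in Tucker format reduces the cost of training, provided that suitable ranks can be found along the way. The TDLRT algorithm of Zangrando, Schotthöfer, Ceruti, Kusch and Tudisco [1] does this in three stages. It enlarges each basis with the gradient of the corresponding factor, takes a descent step on the core, and truncates to a relative tolerance $\tau$. Their approximation theorem [1, Theorem 3.3] compares the iterate $Y_k$ with the full gradient flow $W(t)$. If the gradient is $\varepsilon$-close to the tangent spaces of the Tucker manifold near the flow, then

$$\|Y_k-W(t_k)\|\le c_1\varepsilon+c_2\lambda+c_3\,\tau/\lambda . \tag{1}$$

The constants do not depend on small singular values. The last term, however, has two drawbacks:

1. It diverges when the learning rate decreases at a fixed tolerance. This is how the method is run: the compression experiments in [1] use $\tau\ge0.02$ and $\lambda\le0.05$.
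2. It requires $\tau=O(\lambda^2)$ for first-order accuracy, so the method must retain singular values far below its own error.

The term arises from adding the norms of all truncation errors. Yet a direction that has been discarded cannot be discarded again until the dynamics restores it. We therefore ask how truncation errors actually accumulate under the assumptions of (1). Our main contributions are:

- We replace $\tau/\lambda$ by $\tau\sqrt{\min\{k,R\}}$. This gives an error bound that is **uniform in the learning rate**, for matrices and Tucker tensors (Theorem 3.1).
- We prove that the tangency assumption forces a **normal form** $AW+WB+O(\varepsilon)$ on every unfolding of the gradient, with $A,B$ bounded independently of dimensions, ranks and singular values (Theorem 2.1).
- We prove that along such dynamics, deterministic truncation errors **add in quadrature**, without any spectral gap (Theorem 2.3).
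- We show that the new rate is **sharp**, and that $\tau/\lambda$ returns if the ranks are maximal or if tangency holds only on the trajectory itself (Section 4).

### 1.1 Related work

Error bounds that are robust to small singular values go back to [2] for matrices and [3] for Tucker tensors. For the rank-adaptive integrator underlying TDLRT, Ceruti, Kusch and Lubich [4, Theorem 2] bound the truncation contribution by the number of steps times the tolerance. This accounting carries over to network training [5, 1]. Methods of order $p$ accordingly use tolerances of size $\lambda^{p+1}$ [6, 7]. Recent schemes control both errors and ranks without a tangency assumption, by soft thresholding [8] or by additional recompressions [9]. These are different algorithms, with thresholds tied to the step size. Our results concern the existing algorithm with an arbitrary tolerance.

The closest precedent we know for the normal form is the comparison-matrix lemma of Zhang and Hu [10], also used in [11]. Those works treat fixed-rank matrix integrators and assume approximate tangency at every rank up to $r$. We derive tangency at lower ranks from tangency at a single rank. Exact statements of this kind are familiar for vector fields tangent to determinantal varieties [12].

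Two auxiliary lemmas have known origins. Lemma A.2 is essentially a finite-dimensional dual form of Ovchinnikov's theorem on Hilbert couples [13], and we prove it from Arveson's distance formula [14]. In Lemma B.1, the contraction for a single mode is the Gaussian case of the Wasserstein projection in convex order [15, 16]. Combining such contractions across modes is an idea from the simultaneous smoothing of quantum marginals [17].

## 2 Tangency and truncation in Tucker format

We consider tensors in $\mathbb R^{n_0\times n_1\times\dots\times n_d}$. Modes $1,\dots,d$ are factorized. Mode $0$ collects any modes left uncompressed, such as the spatial modes of a convolution, and $n_0=1$ is the setting of [1]. We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and

$$G_i(Y)=\mathrm{Mat}_i(Y)\,\mathrm{Mat}_i(Y)^\top$$

for the Gram matrix of the $i$-th unfolding. All projectors are orthogonal.

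For $\rho=(r_1,\dots,r_d)$, let $\mathcal M_\rho$ be the manifold of tensors of Tucker rank $\rho$, assumed nonempty. Let $\mathcal M_{\le\rho}$ be the set of tensors of rank at most $\rho$, and put $R=\sum_i r_i$. Set $m_i=n_0\prod_{j\ne i}r_j$, except that for matrices ($d=2$, $n_0=1$) we set $m_1=n_2$ and $m_2=n_1$. Unless stated otherwise, the ranks are *not maximal*, meaning that $r_i<\min\{n_i,m_i\}$ for all $i$. Define

$$\kappa=\max_i\big[(1-r_i/n_i)(1-r_i/m_i)\big]^{-1/2}.$$

In particular, $\kappa\le2$ when $r_i\le\frac12\min\{n_i,m_i\}$ for all $i$.

Let $F=-\nabla\mathcal L$, and let $\dot W=F(W)$ on $[0,T]$. We use the assumptions of [1], with the first stated globally for brevity.

- **(A1)** $\|F\|\le L_1$, and $F$ is $L_2$-Lipschitz.
- **(A2)** $\operatorname{dist}(F(Z),T_Z\mathcal M_\rho)\le\varepsilon$ for every $Z\in\mathcal M_\rho$ such that $\|Z-W(t)\|<\delta$ for some $t\in[0,T]$.

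We also set

$$\gamma=\operatorname{dist}(W(0),\mathcal M_{\le\rho}),\qquad L=\max\{L_2,2L_1/\delta\},\qquad a=40L .$$

The argument has three steps:

1. Section 2.1 shows that, up to a small remainder, the flow multiplies each unfolding on the left and right by matrices close to the identity.
2. Section 2.2 bounds the accumulated truncation error of any sequence that evolves in this way between truncations.
3. Section 3 applies that bound to the TDLRT iterates.

### 2.1 A normal form for almost tangent gradients

We say that $F$ has *normal form at $Y$ with remainder $\eta$* if, for every $i$, there are matrices $A,B,D$ such that

$$\mathrm{Mat}_iF(Y)=A\,\mathrm{Mat}_i(Y)+\mathrm{Mat}_i(Y)\,B+D,\qquad \|A\|_2,\|B\|_2\le a,\quad \|D\|\le\eta. \tag{2}$$

Every tangent vector can be written in this form with $D=0$, but in general the matrices $A,B$ are as large as the inverse of the smallest nonzero singular value. The content of the next theorem is their uniform bound.

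**Theorem 2.1 (Normal form).** *Under (A1) and (A2), $F$ has normal form at every $W(t)$, $t\in[0,T]$, with remainder $\eta=c(\gamma+\kappa\varepsilon)$. The constant $c$ depends only on $d,L,T$.*

The proof is in Appendix A. Let $\mathrm{tail}_{i,s}(Y)$ denote the distance from $\mathrm{Mat}_iY$ to the matrices of rank at most $s$.

**Corollary 2.2.** *Under (A1) and (A2), for every mode $i$ and every $s\ge0$,*

$$\mathrm{tail}_{i,s}(W(t))\le e^{2at}\big(\mathrm{tail}_{i,s}(W(0))+t\eta\big).$$

*If $W(0)=0$, then $\|\nabla\mathcal L(0)\|\le\kappa\varepsilon$ and $\|W(t)\|\le\kappa\varepsilon\,te^{L_2t}$.*

Thus an assumption made at rank $\rho$ controls every smaller rank as well. For an adapter initialized at zero, it implies that leaving the adapter untrained already achieves error $O(\kappa\varepsilon)$.

### 2.2 Accumulation of truncation errors

We call $Y$ a *monotone truncation* of $\widetilde Y$ if $Y=\widetilde Y\times_{i=1}^dP_i$ for projectors $P_i$, and $G_i(Y)\preceq G_i(\widetilde Y)$ for all $i$. The truncated HOSVD [18], its sequential version, and best Tucker approximations are all monotone (Appendix B).

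We say that $Z'$ follows from $Z$ by an *$(\alpha,\beta)$-step* if, for every $i$, there are invertible $A,B$ and a matrix $D$ with

$$\mathrm{Mat}_iZ'=A\,\mathrm{Mat}_i(Z)\,B+D,\qquad \|A^{\pm1}-I\|_2,\ \|B^{\pm1}-I\|_2\le e^\alpha-1,\quad \|D\|\le\beta .$$

Finally, for $\vartheta>0$ define

$$\Phi_\vartheta(Z)^2=\sum_{i=1}^d\sum_j\frac{\vartheta^2\,\sigma_j(\mathrm{Mat}_iZ)^2}{\vartheta^2+\sigma_j(\mathrm{Mat}_iZ)^2}.$$

The ratio $\Phi_\vartheta^2/\vartheta^2$ is a smoothed count of the singular values above $\vartheta$. It is at most $R$ on $\mathcal M_{\le\rho}$.

**Theorem 2.3 (Quadrature).** *For $k=1,\dots,K$, let $\widetilde Y_k$ follow from $Y_{k-1}$ by an $(\alpha_k,\beta_k)$-step, and let $Y_k$ be a monotone truncation of $\widetilde Y_k$. Put $E_k=\widetilde Y_k-Y_k$, $\bar\alpha=\sum_k\alpha_k$ and $\bar\beta=\sum_k\beta_k$. Then*

$$\Big\|\sum_kE_k\Big\|\le2e^{2d\bar\alpha}\Big[\Big(\sum_k\|E_k\|^2\Big)^{1/2}+2d\,e^{2\bar\alpha}\bar\beta\Big]. \tag{3}$$

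*If $\|E_k\|\le\vartheta$ for all $k$, then also*

$$\Big(\sum_k\|E_k\|^2\Big)^{1/2}\le\sqrt2\,e^{2\bar\alpha}\big(\Phi_\vartheta(Y_0)+\sqrt d\,\bar\beta\big). \tag{4}$$

Neither inequality depends on the number of steps. The difficulty in (3) is that the retained subspaces can move quickly near small singular values, and that truncating one mode changes the singular vectors of all the others. The proof in Appendix B avoids tracking these subspaces. It transports the final iterate backwards in time while keeping its Gram matrices dominated by those of the iterates.

## 3 Approximation analysis

Let the learning rates satisfy $\lambda_k\le\lambda$, and let $t_k=\lambda_1+\dots+\lambda_k\le T$. Start from $Y_0=W(0)$. Given $Y_{k-1}=C\times_iU_i$, let $\widehat P_i$ project onto a space containing the columns of $[U_i,\nabla_{U_i}\mathcal L]$. One step of TDLRT [1, Algorithm 1] with gradient descent computes

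$$\widetilde Y_k=Y_{k-1}+\lambda_k\,F(Y_{k-1})\times_{i=1}^d\widehat P_i ,$$

followed by a monotone truncation $Y_k$ with $\|\widetilde Y_k-Y_k\|\le\tau\|\widetilde Y_k\|$. All iterates have norm at most $M=\|W(0)\|+L_1T$.

**Theorem 3.1 (Approximation).** *Under (A1) and (A2), for all $\tau>0$ and all learning rates as above,*

$$\|Y_k-W(t_k)\|\le c\Big(\gamma+\kappa\varepsilon+\lambda+\tau M\sqrt{\min\{k,R\}}\Big),$$

*where $c$ depends only on $d,T,L_1,L_2,\delta$. The same bound holds for the variant with exactly integrated substeps [1, Algorithm 2].*

The factor $M$ only converts the relative tolerance into an absolute one. No assumption is made on the ranks of the iterates. Theorem 3.1 follows from a statement that applies to any one-step method.

**Theorem 3.2.** *Let $W_k$, $Y_k$, $\widetilde Y_k$ be tensors with $Y_0=W_0$. Put $e_k=\|Y_k-W_k\|$ and $\omega_k=\lambda_k(\ell e_{k-1}+\mu)$, where $\ell,\mu\ge0$ and $\sum_k\lambda_k\le T$. Suppose that for every $k$:*

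1. *$W_k$ follows from $W_{k-1}$ by an $(a\lambda_k,\omega_k)$-step;*
2. *$\|(\widetilde Y_k-Y_{k-1})-(W_k-W_{k-1})\|\le\omega_k$;*
3. *$Y_k$ is a monotone truncation of $\widetilde Y_k$ with error at most $\vartheta$.*

*Then $e_k\le c\big(\mu+\min\{\vartheta\sqrt k,\ \Phi_\vartheta(W_0)\}\big)$, where $c$ depends only on $a,\ell,d,T$.*

Both proofs are in Appendix C, which also covers the form of (A2) used in [4], where tangency is assumed at the current rank of the iterate.

Theorem 3.2 also applies to a Runge–Kutta step of order $p$ followed by truncation, for sufficiently smooth $F$ and constant step size. Under (A1) and (A2), its error is

$$O\big(\gamma+\kappa\varepsilon+\lambda^p+\vartheta\sqrt{\min\{k,R\}}\big).$$

The customary tolerance $\lambda^{p+1}$ can therefore be raised to $\max\{\lambda^{p+1/2},\lambda^p/\sqrt R\}$.

## 4 Worst-case examples

In this section $d\ge2$, $n_0=1$, $\theta=\tau/\sqrt d<1$, and the learning rate is constant. Truncation follows the usual HOSVD rule: in each mode, keep the fewest singular values such that the discarded ones have Euclidean norm at most $\theta\|\widetilde Y_k\|$. The proofs are in Appendix D.

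### 4.1 Sharpness of the rate

**Proposition 4.1.** *Let $r\ge2$, $r\tau^2\le1$, $n_i=2r$ and $\rho=(r,\dots,r)$, so that $\kappa\le2$. For $\mathcal L=0$ there is $W(0)\in\mathcal M_\rho$ with $\|W(0)\|^2\le3/2$ such that, for every $\lambda$ and $k$,*

$$\|Y_k-W(t_k)\|\ge0.9\,\tau\sqrt{\min\{k,r-1\}/d}.$$

Since $R=dr$, this matches Theorem 3.1 up to a factor depending only on $d$ and the fixed constants of the problem.

### 4.2 Necessity of the assumptions

**Proposition 4.2.** *Let $n_i\ge2$ and $\rho=(2,\dots,2)$. There are a linear loss with $\|\nabla\mathcal L\|\le1$ and a flow $W(t)\in\mathcal M_\rho$ with $F(W(t))\in T_{W(t)}\mathcal M_\rho$ for all $t$, such that*

$$\|Y_k-W(t_k)\|\ge t_k\min\Big\{1,\frac{\tau}{2\sqrt d\,\lambda}\Big\}.$$

*If all $n_i=2$, then (A2) holds with $\varepsilon=0$ for every $\delta$.*

So tangency on the trajectory alone does not suffice, and the restriction to non-maximal ranks cannot simply be dropped. In particular, a small mode kept at full rank should be excluded from truncation, which is the role of mode $0$.

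## 5 Discussion and limitations

Under the standard tangency assumption, the tolerance and the learning rate contribute separately to the error of TDLRT. The same analysis shows how strong that assumption is. By Corollary 2.2, it describes training in which the numerical rank stays constant or decreases. Guarantees for discovering new directions require a different hypothesis.

Our results concern exact gradients without momentum. The constants are not optimized, and as proved they are doubly exponential in $dLT$, so the bounds describe scaling rather than the numerical accuracy of long training runs. We do not know the optimal rate when tangency is assumed only at the computed iterates. We also leave open whether (3) extends to tree tensor networks, where the unfoldings overlap.

## A Proof of Theorem 2.1 and Corollary 2.2

The appendices use the following standard facts.

- **(F1)** $HH^\top\preceq c^2YY^\top$ if and only if $H=YQ$ for some $Q$ with $\|Q\|_2\le c$.
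- **(F2)** If $\|N\|_2\le1$ and $j\ne i$, then $G_i(Y\times_jN)\preceq G_i(Y)$.
- **(F3)** For projectors $P_i$, we have $\|Y-Y\times_{i=1}^dP_i\|^2\le\sum_i\|Y\times_i(I-P_i)\|^2$.
- **(F4)** (Arveson [14].) Suppose the blocks $(p,q)$ with $p\ge q$ of a finite block matrix are prescribed, and every corner $\{p\ge m,\ q\le m\}$ has spectral norm at most $c$. Then the remaining blocks can be chosen so that the whole matrix has spectral norm at most $c$. Rectangular or empty blocks are allowed, by padding with zeros.

When a mode $i$ is fixed, we identify tensors with their $i$-th unfoldings. In Lemmas A.1 and A.4, the matrix case $d=2$, $n_0=1$ is treated as the case $d=1$ with the second index as mode $0$, and then transposed. This does not change the manifold, and it explains the definition of $m_i$ for matrices.

**Lemma A.1 (Tangency is inherited).** *Let $\mathcal O$ be open, and suppose $\operatorname{dist}(F(Z),T_Z\mathcal M_\rho)\le\varepsilon$ on $\mathcal M_\rho\cap\mathcal O$. Let $X\in\mathcal M_{\le\rho}\cap\mathcal O$, and let $U,V$ be the column and row spaces of $\mathrm{Mat}_iX$. Then*

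$$\|(I-P_U)F(X)(I-P_V)\|\le\kappa\varepsilon .$$

*Proof.* For each $j\ne i$, choose an $r_j$-dimensional space containing the column space of $\mathrm{Mat}_jX$. Let $\mathcal S$ be the tensor product of these spaces with $\mathbb R^{n_0}$. Then $V\subset\mathcal S$ and $\dim\mathcal S=m_i$. We claim that for all $r_i$-dimensional spaces $U'\supset U$ and $V\subset V'\subset\mathcal S$,

$$\|(I-P_{U'})F(X)(I-P_{V'})\|\le\varepsilon. \tag{5}$$

The corresponding inequality holds at any $Z\in\mathcal M_\rho\cap\mathcal O$ with its own column and row spaces. Indeed, curves in $\mathcal M_\rho$ have constant rank in mode $i$, so this two-sided projection annihilates $T_Z\mathcal M_\rho$.

Add to $X$ a small multiple of a matrix with column space $U'\ominus U$ and row space $V'\ominus V$. The result $X'\in\mathcal O$ has column space $U'$ and row space $V'$, and it lies in $U'\otimes\mathcal S$. The tensors of rank exactly $\rho$ form a nonempty Zariski open subset of $U'\otimes\mathcal S$, so they are dense in it. Column and row spaces vary continuously on matrices of rank $r_i$. The inequality therefore passes to $X'$, and letting $X'\to X$ proves (5).

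Now choose $U'$ and $V'$ independently and uniformly. With $s=\dim U=\dim V$,

$$\mathbb E(I-P_{U'})=\frac{n_i-r_i}{n_i-s}(I-P_U)\succeq\Big(1-\frac{r_i}{n_i}\Big)(I-P_U),$$

$$\mathbb E(I-P_{V'})=(I-P_{\mathcal S})+\frac{m_i-r_i}{m_i-s}(P_{\mathcal S}-P_V)\succeq\Big(1-\frac{r_i}{m_i}\Big)(I-P_V).$$

The square of the left side of (5) is $\operatorname{tr}\big[(I-P_{U'})F(X)(I-P_{V'})F(X)^\top\big]$. Taking its expectation proves the lemma. ∎

**Lemma A.2.** *Let $N,X_1,X_2$ be matrices of the same size such that*

$$|x^\top Ny|\le\|X_1^\top x\|\,\|y\|+\|x\|\,\|X_2y\|\qquad\text{for all }x,y.$$

*Then $N=AX_2+X_1B$ with $\|A\|_2,\|B\|_2\le12$.*

*Proof.* Fix $\nu>0$. Obtain $S_1$ from $(X_1X_1^\top)^{1/2}+\nu I$, and $S_2$ from $(X_2^\top X_2)^{1/2}+\nu I$, by rounding each eigenvalue up to the nearest integer power of $2$. Then

$$|x^\top Ny|\le\|S_1x\|\,\|y\|+\|x\|\,\|S_2y\|.$$

Let block $(p,q)$ correspond to the eigenvalue $2^{-p}$ of $S_1$ and the eigenvalue $2^{-q}$ of $S_2$.

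Take a unit vector $x$ supported on $p\ge m$, and $y=S_2^{-1}z$ for a unit vector $z$ supported on $q\le m$. Then $|x^\top Ny|\le2^{-m}2^m+1=2$. By (F4), there is $A_0$ with $\|A_0\|_2\le2$ that agrees with $NS_2^{-1}$ on the blocks $p\ge q$. By symmetry, there is $B_0$ with $\|B_0\|_2\le2$ that agrees with $S_1^{-1}N$ on the blocks $p\le q$.

The matrix $A_0S_2+S_1B_0-N$ has blocks $2^{-p}(B_0)_{pq}$ for $p\ge q$ and $2^{-q}(A_0)_{pq}$ for $p<q$. It therefore equals $B'S_2+S_1A'$, where

$$B'_{pq}=2^{q-p}(B_0)_{pq}\,\mathbf 1_{p\ge q},\qquad A'_{pq}=2^{p-q}(A_0)_{pq}\,\mathbf 1_{p<q}.$$

Each block diagonal of a matrix has spectral norm at most that of the matrix. Summing geometric series gives $\|B'\|_2\le4$ and $\|A'\|_2\le2$. Hence

$$N=(A_0-B')S_2+S_1(B_0-A'),$$

with coefficients of norm at most $6$. By polar decomposition, $S_1=X_1O_1+O(\nu)$ and $S_2=O_2X_2+O(\nu)$ with $\|O_1\|_2,\|O_2\|_2\le2$. Let $\nu\to0$ along a subsequence on which the coefficients converge. ∎

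**Lemma A.3.** *Let $\ell>0$, and suppose that for all projectors $P,Q$,*

$$\|PNQ\|^2\le\ell^2\big(\|PX\|^2+\|XQ\|^2\big)+\eta^2 .$$

*Then $N=AX+XB+D$ with $\|A\|_2,\|B\|_2\le19\ell$ and $\|D\|\le28\eta$.*

*Proof.* Rescale $X$ so that $\ell=1$. Choose projectors $P,Q$ maximizing

$$\|PNQ\|^2-2\big(\|PX\|^2+\|XQ\|^2\big).$$

The maximum is nonnegative. With $s^2=\|PX\|^2+\|XQ\|^2$, we get $2s^2\le\|PNQ\|^2\le s^2+\eta^2$. Thus $s\le\eta$ and $\|PNQ\|\le\sqrt2\,\eta$.

Let $x\perp\operatorname{ran}P$ and $y\perp\operatorname{ran}Q$ be unit vectors. Enlarging $P$ by $x$, or $Q$ by $y$, or both, cannot increase the objective. Therefore

$$\|x^\top NQ\|^2\le2\|X^\top x\|^2,\qquad \|PNy\|^2\le2\|Xy\|^2,\qquad |x^\top Ny|^2\le2\big(\|X^\top x\|^2+\|Xy\|^2\big).$$

Put $X_1=(I-P)X$ and $X_2=X(I-Q)$. By (F1), the first two inequalities give

$$(I-P)NQ=X_1B_1,\qquad PN(I-Q)=A_1X_2,$$

with coefficients of norm at most $\sqrt2$. By Lemma A.2, the third gives

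$$(I-P)N(I-Q)=A_2X_2+X_1B_2,$$

with coefficients of norm at most $12\sqrt2$.

Set $A=A_1+A_2$ and $B=B_1+B_2$, of norm at most $13\sqrt2<19$. Then $N=AX+XB+D$ with $D=PNQ-PXB-AXQ$, and $\|D\|\le(\sqrt2+26)\eta$. ∎

Since $L_2\le a$, the normal form can be moved from one point to another:

$$\text{remainder }\eta\text{ at }Y\quad\Longrightarrow\quad\text{remainder }\eta+3a\|Y-Y'\|\text{ at }Y'. \tag{6}$$

**Lemma A.4.** *Assume (A1). Suppose $\operatorname{dist}(F(Z),T_Z\mathcal M_\rho)\le\varepsilon$ for all $Z\in\mathcal M_\rho$ with $\|Z-W\|<\delta$. Then $F$ has normal form at $W$ with remainder*

$$60\kappa\varepsilon+3a\operatorname{dist}(W,\mathcal M_{\le\rho}).$$

*Proof.* If the distance exceeds $\delta/2$, take $A=B=0$ and use $L_1\le L\delta/2$. Otherwise let $X\in\mathcal M_{\le\rho}$ be a nearest point to $W$. Fix $i$, and let $V$ be the row space of $X$.

First take any projector $P$ and a projector $Q$ whose range contains $V^\perp$. Put $X'=(I-P)X(I-Q)$ and $s^2=\|PX\|^2+\|XQ\|^2$, so that $\|X-X'\|\le s$. The rows of $X'$ lie in $V$, so none of its Tucker ranks exceeds that of $X$. Moreover, $PX'=0$ and $X'Q=0$.

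If $s<\delta/2$, Lemma A.1 applies at $X'$ and gives $\|PF(X)Q\|\le\kappa\varepsilon+L_2s$. If $s\ge\delta/2$, then $\|PF(X)Q\|\le L_1\le Ls$. In both cases,

$$\operatorname{tr}\big(PF(X)QF(X)^\top\big)\le2L^2\big(\|PX\|^2+\operatorname{tr}(XQX^\top)\big)+2\kappa^2\varepsilon^2. \tag{7}$$

Now let $Q$ be an arbitrary projector, and put $\bar Q=P_VQP_V+(I-P_V)$. This is a convex combination of projectors whose ranges contain $V^\perp$. Since (7) is affine in $Q$, it holds for $\bar Q$. Also $Q\preceq2\bar Q$ and $\operatorname{tr}(X\bar QX^\top)=\|XQ\|^2$. Hence

$$\|PF(X)Q\|^2\le4L^2\big(\|PX\|^2+\|XQ\|^2\big)+4\kappa^2\varepsilon^2 .$$

Lemma A.3 gives the normal form at $X$ with remainder $56\kappa\varepsilon$, and (6) transfers it to $W$. ∎

*Proof of Theorem 2.1.* Let $\Theta(t)=\sum_i\mathrm{tail}_{i,r_i}(W(t))$. By (F3), $\operatorname{dist}(W(t),\mathcal M_{\le\rho})\le\Theta(t)$, and clearly $\Theta(0)\le d\gamma$. Lemma A.4 gives, in each mode,

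$$W(t+h)=(I+hA)W(t)(I+hB)+hD+O(h^2),\qquad\|D\|\le60\kappa\varepsilon+3a\Theta(t). \tag{8}$$

The two factors enlarge each tail by at most $(1+ha)^2$. The upper right derivative of the continuous function $\Theta$ is therefore at most $5ad\,\Theta+60d\kappa\varepsilon$. Gronwall's inequality yields

$$\Theta(t)\le de^{5adT}(\gamma+60T\kappa\varepsilon).$$

Substituting this into Lemma A.4 proves the theorem. ∎

**Lemma A.5.** *If $F$ has normal form with remainder $\eta$ along $W$ on $[t,t+\lambda]$, then $W(t+\lambda)$ follows from $W(t)$ by an $(a\lambda,\ \lambda e^{2a\lambda}\eta)$-step.*

*Proof.* Apply the expansion in (8), now with $\|D\|\le\eta$, on $n$ subintervals of length $h=\lambda/n$. Its $O(h^2)$ term is uniform by (A1). This gives $W(t+\lambda)=A_nW(t)B_n+D_n$, where

$$\|A_n^{\pm1}-I\|_2,\ \|B_n^{\pm1}-I\|_2\le(1-ha)^{-n}-1,\qquad\|D_n\|\le e^{2a\lambda}\big(\lambda\eta+O(h)\big).$$

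Let $n\to\infty$ along a convergent subsequence. ∎

*Proof of Corollary 2.2.* The bound on the tails follows from Theorem 2.1 and Lemma A.5 on $[0,t]$. If $W(0)=0$, Lemma A.1 at $X=0$ gives $\|F(0)\|\le\kappa\varepsilon$. Then $\|\dot W\|\le\kappa\varepsilon+L_2\|W\|$, and Gronwall's inequality applies. ∎

## B Proof of Theorem 2.3

We first verify that the usual truncations are monotone. If $P_i$ commutes with $G_i(Z)$, then $G_i(Z\times_iP_i)\preceq G_i(Z)$. Together with (F2), this covers the sequential HOSVD. It covers the HOSVD too, by applying $P_i$ first when checking mode $i$. A best approximation $Y$ equals $\widetilde Y\times_jP_j$, where the $P_j$ project onto its own column spaces. Its $i$-th unfolding is a truncated SVD of $\mathrm{Mat}_i(\widetilde Y\times_{j\ne i}P_j)$, so the same two facts apply.

Write $H\preceq_cY$ if $G_i(H)\preceq c^2G_i(Y)$ for every $i$. The next lemma turns approximate domination in each mode separately into exact domination in all modes.

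**Lemma B.1.** *Suppose that for each $i$ there is $Q_i$ with $\|Q_i\|_2\le c$ and $\|\mathrm{Mat}_iX-\mathrm{Mat}_i(Y)Q_i\|\le\xi$. Then there is $H\preceq_cY$ with $\|X-H\|\le d\xi$.*

*Proof.* Fix $i$ and $\nu>0$. Minimize $\|X-Z\|^2$ subject to the convex constraint $ZZ^\top\preceq c^2G_i(Y)+\nu I$. The point $Z=0$ is strictly feasible, so there is a Lagrange multiplier $\Lambda\succeq0$. Stationarity reads $Z-X+\Lambda Z=0$, and hence the minimizer is $(I+\Lambda)^{-1}X$. Since $YQ_i$ is feasible, the minimizer is within $\xi$ of $X$.

Letting $\nu\to0$ along a subsequence gives a matrix $N_i$ such that

$$\|N_i\|_2\le1,\qquad G_i(X\times_iN_i)\preceq c^2G_i(Y),\qquad\|X-X\times_iN_i\|\le\xi .$$

Set $H=X\times_{i=1}^dN_i$. Then $H\preceq_cY$ by (F2). The $N_i$ are contractions acting on different modes, so a telescoping sum gives $\|X-H\|\le d\xi$. ∎

*Proof of (3).* Put $c_k=\exp(2\sum_{j>k}\alpha_j)$. We construct tensors $H_k\preceq_{c_k}Y_k$ backwards in time, starting from $H_K=Y_K$. Write

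$$J_k=Y_k-H_k,\qquad\widetilde J_k=\widetilde Y_k-H_k=J_k+E_k .$$

*Undoing a truncation.* Domination implies that each column space of $H_k$ lies in the corresponding column space of $Y_k$. So $J_k$ lies in the range of the product projector used in the $k$-th truncation, whereas $E_k$ lies in its kernel. Consequently,

$$\|\widetilde J_k\|^2=\|J_k\|^2+\|E_k\|^2. \tag{9}$$

Monotonicity also gives $H_k\preceq_{c_k}\widetilde Y_k$.

*Undoing a step.* Let $X=Y_{k-1}-\widetilde J_k$, and fix a mode. We have $\widetilde Y_k=AY_{k-1}B+D$. By (F1), $H_k=\widetilde Y_kQ$ with $\|Q\|_2\le c_k$. Put $Q'=BQB^{-1}$, so that $\|Q'\|_2\le c_{k-1}$. Expanding $\widetilde J_k=\widetilde Y_k(I-Q)$ gives

$$X-Y_{k-1}Q'=\big(A^{-1}\widetilde J_kB^{-1}-\widetilde J_k\big)-A^{-1}D(I-Q)B^{-1}.$$

The right side has norm at most $(e^{2\alpha_k}-1)\|\widetilde J_k\|+2c_{k-1}\beta_k$.

The tensor $X$ is the same for every mode, so Lemma B.1 provides $H_{k-1}\preceq_{c_{k-1}}Y_{k-1}$ close to $X$. Since $X-H_{k-1}=J_{k-1}-\widetilde J_k$ and $d(e^x-1)\le e^{dx}-1$, we obtain

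$$\|J_{k-1}-\widetilde J_k\|\le(e^{2d\alpha_k}-1)\|\widetilde J_k\|+b_k,\qquad b_k=2de^{2\bar\alpha}\beta_k. \tag{10}$$

*Summation.* Define

$$g_k=\exp\Big(2d\sum_{j>k}\alpha_j\Big),\qquad\Omega_k=\Big(\sum_{j>k}\|E_j\|^2\Big)^{1/2}+\sum_{j>k}b_j .$$

We claim that $\|J_k\|\le g_k\Omega_k$. This holds for $k=K$. If it holds for $k$, then (9) and the triangle inequality in $\mathbb R^2$ give $\|\widetilde J_k\|\le g_k(\Omega_{k-1}-b_k)$. Then (10) gives the claim for $k-1$, and also

$$\|J_{k-1}-\widetilde J_k\|\le(g_{k-1}-g_k)\Omega_0+b_k .$$

Since $J_K=0$,

$$\sum_kE_k=\sum_k(\widetilde J_k-J_k)=J_0+\sum_k(\widetilde J_k-J_{k-1}).$$

Its norm is at most $g_0\Omega_0+(g_0-1)\Omega_0+\sum_kb_k\le2g_0\Omega_0$, which is (3). ∎

*Proof of (4).* Write $\Phi=\Phi_\vartheta$. The function $f(\sigma)=\vartheta\sigma/\sqrt{\vartheta^2+\sigma^2}$ is increasing and $1$-Lipschitz, and $f(c\sigma)\le cf(\sigma)$ for $c\ge1$. By Mirsky's inequality, the vector of singular values is $1$-Lipschitz in the Frobenius norm. It follows that $\Phi$ is $\sqrt d$-Lipschitz and that

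$$\Phi(\widetilde Y_k)\le e^{2\alpha_k}\Phi(Y_{k-1})+\sqrt d\,\beta_k. \tag{11}$$

Next consider the truncation $Y_k=\widetilde Y_k\times_iP_i$, and fix a mode. Put

$$\Delta=G_i(\widetilde Y_k)-G_i(Y_k)\succeq0,\qquad\Gamma=\big(G_i(Y_k)+\vartheta^2I\big)^{-1},\qquad S=\Gamma^{1/2}\Delta\Gamma^{1/2}.$$

Since $\operatorname{tr}\Delta=\|E_k\|^2\le\vartheta^2$, we have $0\preceq S\preceq I$. The contribution of mode $i$ to $\Phi(\widetilde Y_k)^2-\Phi(Y_k)^2$ is

$$\vartheta^4\operatorname{tr}\big[\Gamma-(\Gamma^{-1}+\Delta)^{-1}\big]=\vartheta^4\operatorname{tr}\big[\Gamma S(I+S)^{-1}\big]\ge\tfrac12\vartheta^4\operatorname{tr}(\Gamma^2\Delta).$$

The matrix $G_i(Y_k)$ vanishes on the range of $I-P_i$, so $\vartheta^4\Gamma^2\succeq I-P_i$. The contribution is therefore at least

$$\tfrac12\operatorname{tr}\big[(I-P_i)\Delta\big]=\tfrac12\|\widetilde Y_k\times_i(I-P_i)\|^2 .$$

Summing over $i$ and using (F3) gives

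$$\Phi(Y_k)^2+\tfrac12\|E_k\|^2\le\Phi(\widetilde Y_k)^2. \tag{12}$$

Let $\Psi_k^2=\Phi(Y_k)^2+\frac12\sum_{j\le k}\|E_j\|^2$. By (11) and (12), $\Psi_k\le e^{2\alpha_k}\Psi_{k-1}+\sqrt d\,\beta_k$. Iterating proves (4). ∎

## C Proofs of the approximation theorems

*Proof of Theorem 3.2.* Here $c$ denotes constants depending only on $a,\ell,d,T$. Let

$$Z_k=(\widetilde Y_k-Y_{k-1})-(W_k-W_{k-1}),\qquad X=Y_{k-1}-W_{k-1}.$$

In each mode, write $W_k=AW_{k-1}B+D$ as in hypothesis 1. Then

$$\widetilde Y_k=W_k+X+Z_k=AY_{k-1}B+\big(D+Z_k+X-AXB\big).$$

Thus $\widetilde Y_k$ follows from $Y_{k-1}$ by an $(a\lambda_k,\beta_k)$-step, with

$$\beta_k=2\omega_k+(e^{2a\lambda_k}-1)e_{k-1}\le c\lambda_k(e_{k-1}+\mu).$$

We also have $Y_k-W_k=\sum_{j\le k}Z_j-\sum_{j\le k}E_j$. Apply (3) to the first $k$ steps, and bound $(\sum_{j\le k}\|E_j\|^2)^{1/2}$ either by $\vartheta\sqrt k$ or by (4). This gives

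$$e_k\le c\min\{\vartheta\sqrt k,\Phi_\vartheta(W_0)\}+c\sum_{j\le k}\lambda_j(e_{j-1}+\mu).$$

The first term is nondecreasing in $k$, so the discrete Gronwall inequality completes the proof. ∎

*Proof of Theorem 3.1.* We apply Theorem 3.2 with $W_k=W(t_k)$ and $\vartheta=\tau M$. Let $\eta$ be the remainder in Theorem 2.1. By Lemma A.5, hypothesis 1 holds as soon as $\mu\ge e^{2aT}\eta$. Hypothesis 3 holds because $\|\widetilde Y_k\|\le M$.

For hypothesis 2, write $Y=Y_{k-1}$, fix a mode, and let $V$ be the row space of $Y$. By the chain rule,

$$\nabla_{U_i}\mathcal L=-\mathrm{Mat}_iF(Y)\,\mathrm{Mat}_i(C\times_{j\ne i}U_j)^\top .$$

The last factor has range $V$. Hence $(I-\widehat P_i)F(Y)P_V=0$, and also $(I-\widehat P_i)Y=0$.

By (6), $F(Y)=AY+YB+D$ with $\|D\|\le\eta+3ae_{k-1}$. Therefore

$$(I-\widehat P_i)F(Y)=(I-\widehat P_i)F(Y)(I-P_V)=(I-\widehat P_i)D(I-P_V).$$

By (F3), $\|F(Y)-F(Y)\times_i\widehat P_i\|\le\sqrt d\,(\eta+3ae_{k-1})$. Adding the Lipschitz error and the error of the Euler step gives

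$$\|Z_k\|\le\lambda_k\Big(\sqrt d\,(\eta+3ae_{k-1})+L_2e_{k-1}+\tfrac12L_1L_2\lambda\Big).$$

So Theorem 3.2 applies with $\mu=c(\eta+\lambda)$. Since $\Phi_\vartheta$ is $\sqrt d$-Lipschitz, $\Phi_\vartheta(W(0))\le\vartheta\sqrt R+\sqrt d\,\gamma$, and the stated bound follows.

If the substeps are integrated exactly, each differs from its Euler approximation by at most $\frac12L_1L_2\lambda_k^2$. For the basis update this gives $\|(I-\widehat P_i)F(Y)P_V\|\le\frac12L_1L_2\lambda_k$ in place of zero. For the core update it adds at most $\frac12L_1L_2\lambda_k^2$ to $\|Z_k\|$. Both changes add only $O(\lambda)$ to $\mu$. ∎

**Tangency at the current rank.** Suppose, as in [4], that the tangency bound holds within distance $\delta$ of $W_{k-1}$ on the manifold of the rank of $Y_{k-1}$, for every $k$. Assume that these ranks are not maximal, and let $\kappa$ be the largest of their constants. The distance in Lemma A.4 is then at most $e_{k-1}$. That lemma and (6) give the normal form along $W$ on $[t_{k-1},t_k]$ with remainder

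$$60\kappa\varepsilon+3a(e_{k-1}+L_1\lambda).$$

Theorem 3.2 allows this dependence on $e_{k-1}$. The proof above therefore gives the same bound, with $\gamma=0$ and with $R$ the sum of the initial ranks.

## D Proofs for the worst-case examples

Let $u_j$ be the $d$-fold tensor power of the $j$-th coordinate vector.

*Proof of Proposition 4.1.* Take $W(0)=u_1+\sum_{j=2}^r\sigma_ju_j$ with distinct $\sigma_j\in(0.9\theta,\theta]$. The exact flow is constant, and $\widetilde Y_k=Y_{k-1}$. The singular values of every unfolding are the coefficients that are still present.

Since $r\theta^2\le1/2$, we have $1\le\|\widetilde Y_k\|^2\le3/2$. The smallest remaining $\sigma_j$ is at most $\theta\|\widetilde Y_k\|$, so it is discarded. Two of them cannot be discarded together, because their squares sum to more than $1.62\,\theta^2$. The term $u_1$ is never discarded, because $\theta<1$. After $k$ steps, exactly $\min\{k,r-1\}$ orthogonal terms have been removed, each of norm at least $0.9\theta$. ∎

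*Proof of Proposition 4.2.* Put $b=\min\{1,\theta/(2\lambda)\}$, and take

$$\mathcal L(W)=-b\langle u_2,W\rangle,\qquad W(0)=u_1+\tfrac\theta2u_2 .$$

The flow $W(t)=u_1+(\theta/2+bt)u_2$ stays in $\mathcal M_\rho$, so its velocity is tangent. If all $n_i=2$, then $\mathcal M_\rho$ is open and (A2) holds with $\varepsilon=0$.

The first step produces $u_1+(\theta/2+\lambda b)u_2$. Its second coefficient is at most $\theta$, so $Y_1=u_1$. Now suppose $Y_{k-1}=u_1$. The increment $\lambda b\,u_2\times_i\widehat P_i$ has rank at most one and norm at most $\theta/2$. Its factors are orthogonal to the first coordinate vector, since each $\widehat P_i$ fixes that vector. The increment is therefore discarded, and $Y_k=u_1$. By induction, $\|Y_k-W(t_k)\|\ge bt_k$ for all $k$. ∎
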